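# Limits of Regularization for Bayesian Bandits with One Good Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how insensitive to its prior a nearly Bayes-optimal bandit policy can be. We take the $K$-armed Bernoulli bandit with one good arm, in the scaling that leads to a Hamilton-Jacobi-Bellman (HJB) limit, and vary the prior weight of one arm. Sensitivity is the fraction of rounds on which two runs on the same reward table disagree, per unit of rescaled change in the prior. Let $\beta_K=\frac4\pi\arctan(1-\frac2K)$. For three arms, large horizon $n$ and small $\varepsilon$, the least sensitivity among all randomized policies with rescaled loss at most $\varepsilon$ has order $(\varepsilon+1/n)^{-\beta_3/2}$. Randomly rounding the prior attains this order, so no regularizer can improve on it. For every fixed $K\ge3$, the least sensitivity of exactly optimal policies has order $n^{\beta_K/2}$, while for $K=2$ it is bounded. For $K\ge4$ and $\varepsilon>0$, our lower bound has the smaller exponent $1-2/K$ in place of $\beta_K$.

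## 1 Introduction

The bandit with one good arm is among the few Bayesian bandits whose finite-horizon solution is known. Feldman (1962), for two arms, and Rodman (1978), for more, showed that it is optimal to pull the arm most likely to be good.

For general priors, Zhu, Izzo and Ying (2022) replace backward induction by a limiting HJB equation. They point out that the resulting deterministic policy can react strongly to small changes in the problem, and they add an entropy term to make it more stable. Their paper does not quantify the stability that is gained. This leaves a basic question: if we give up a prescribed amount of Bayesian reward, how much stability can any regularization buy?

In this paper, we study this question for the bandit with one good arm, whose limiting coefficients satisfy their regularity assumptions. We perturb the prior weight of one arm, keep the rewards of every round and the random seed fixed, and count the decisions that change. Our contributions, for fixed $K$ and large $n$, are the following.

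- For $K\ge3$, under every Bayes-optimal rule there is a prior for which two extra prior observations change at least order $n^{(1+\beta_K)/2}$ decisions in expectation. This order is attained. It is $n^{0.7048\ldots}$ for three arms, against at most order $n^{1/2}$ for two.
- For $K=3$, we determine up to constants the least sensitivity compatible with a given small loss. The lower bound covers all randomized, history-dependent policies. For $K\ge4$, we prove polynomial upper and lower bounds whose exponents differ.
- We show that the upper bounds are achieved by rounding the prior at random and then playing greedily.

The closest earlier work concerns Walsh's Brownian motion, which describes follow-the-leader play in continuous time (Mandelbaum, 1987; Barlow, Pitman and Yor, 1989). Hajri and Raimond (2016) drive this process by one noise per ray. They prove coalescence by reducing a pair of solutions to an obliquely reflected Brownian motion in a quadrant; see also Hajri and Arnaudon (2016). The harmonic function behind our exponent is the one they use, and it goes back to Varadhan and Williams (1985). Aspandiiarov, Iasnogorodski and Menshikov (1996) use its powers for reflected random walks. These works treat prescribed dynamics. Our main new step is a lower bound over all nearly optimal dynamics.

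Other notions of stability have been studied for bandits. Simchowitz et al. (2021) bound the effect of a misspecified prior on expected reward. Chen and Lu (2026) and Wang, Ye and Zhong (2026) trade worst-case regret against the variability of pull counts. Random rounding with a shared seed is borrowed from replicable learning (Impagliazzo et al., 2022).

## 2 Bayesian Bandits with One Good Arm

Fix $K\ge2$, let $n\ge4$ be the horizon, and put $\Delta=n^{-1/2}$. In environment $\nu\in\{1,\dots,K\}$, arm $k$ has mean $\theta_k=\Delta$ if $k=\nu$ and $\theta_k=-\Delta$ otherwise. Given $\nu$, the *reward table* consists of independent signs $X^i_k\in\{-1,1\}$ with means $\theta_k$, for $i=0,\dots,n-1$. In round $i$, the learner pulls $A^i$ and sees only $X^i_{A^i}$. The action may depend on past observations and on a seed independent of $\nu$ and the table.

Let $\gamma=(1+\Delta)/(1-\Delta)$. For an even integer $d\in[0,\sqrt n]$, the prior $\rho_d$ has weights proportional to $(\gamma^d,1,\dots,1)$. It is the uniform prior updated by $d$ successes of arm 1. The *state* $s^i\in\mathbb Z^K$ is $d\,e_1$ plus the vector of cumulative rewards before round $i$. The posterior mean of arm $k$ is
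$$\mu_k(s)=\Delta\Big(\frac{2\gamma^{s_k}}{\sum_j\gamma^{s_j}}-1\Big).$$
With the scaling factor $f(n)=\sqrt n$ of Zhu, Izzo and Ying, the limiting coefficients are $\hat\mu_k=2e^{2\hat s_k}/\sum_je^{2\hat s_j}-1$ and $\hat\sigma_k=1$. They are bounded and Lipschitz.

The *loss* of a policy under $\rho_d$ is the optimal expected cumulative reward minus that of the policy. A *rule* $\pi=(\pi_d)_d$ assigns a policy to each prior. It is *$\varepsilon$-optimal* if every $\pi_d$ has loss at most $\varepsilon\sqrt n$ under $\rho_d$. For example, maximizing reward plus $\lambda/\sqrt n$ times the total entropy of the actions gives a $(\lambda\log K)$-optimal rule.

Run $\pi_d$ and $\pi_{d'}$ with the same table and seed. Primes mark the second run, and $Z^i=s^i-s'^i$. A round is *split* if $A^i\ne A'^i$; only then can $Z$ change. Let $D(d,d')$ be the expected number of split rounds when $\nu$ is uniform. Our bounds on $D$ also hold for each fixed $\nu$. Define
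$$L(\pi)=\max_{d\ne d'}\frac{D(d,d')/n}{|d-d'|/\sqrt n},\qquad L_K(n,\varepsilon)=\inf\{L(\pi):\pi\text{ is }\varepsilon\text{-optimal}\}.$$

Throughout, $c$ and $C$ are positive constants depending only on $K$, and $\asymp$ means equality up to such constants. For $z\in\mathbb R^K$, we write $|z|$ for the Euclidean distance from $z$ to the line $\mathbb R\mathbf 1$. Thus $|z|\asymp\max z-\min z$.

A *leader* is an arm maximizing $s_k$, and a run is *greedy* if it always pulls a leader. The *gap* in round $i$ is $g^i=\max_ks^i_k-s^i_{A^i}$. We need a quantitative form of the Feldman-Rodman theorem.

**Lemma 1.** *For every policy, with expectations taken under $\rho_d$,*
$$\frac cn\,\mathbb E\sum_{i<n}\min(g^i,\sqrt n)\le\text{loss}\le\frac Cn\,\mathbb E\sum_{i<n}g^i .$$
*In particular, a policy is Bayes-optimal if and only if it is almost surely greedy.*

The proof is in Appendix A.

## 3 Sensitivity of Nearly Optimal Policies

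### 3.1 An illustrative example

This subsection is informal and is not used in the proofs. Consider two greedy runs. With two arms, $Z_1-Z_2$ is nearly a one-dimensional martingale. Started at $d$, it reaches size $\sqrt n$ before vanishing with probability about $d/\sqrt n$. This suggests bounded sensitivity.

With more arms, the idle arms of each run are almost tied. If the runs pull $k\ne l$, then $Z$ is close to the quadrant
$$Q_{kl}=\{a\,e_k-b\,e_l+t\mathbf 1:\ a,b\ge0,\ t\in\mathbb R\},$$
and $(a,b)$ takes a step of a planar random walk. The probability of escape is therefore governed by a harmonic function $\Phi(a,b)$.

The quadrants $Q_{kl}$, $l\ne k$, meet along $e_k$, and $-\sum_{l\ne k}e_l=e_k$ modulo $\mathbf 1$. A function that is differentiable there must satisfy $(K-1)\Phi_b=\Phi_a$ on $b=0$. In polar coordinates $(r,\varphi)$, this leads to
$$\Phi(a,b)=r^\alpha\cos\big(\alpha(\varphi-\tfrac\pi4)\big),\qquad \alpha=\frac4\pi\arctan\frac1{K-1}=1-\beta_K. \tag{1}$$
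The escape probability should thus be $(d/\sqrt n)^\alpha$, which is much larger than $d/\sqrt n$.

### 3.2 The trade-off between loss and sensitivity

**Theorem 2.** *For each $K\ge2$ there are $\varepsilon_0>0$ and $n_0$ such that the following hold for $0\le\varepsilon\le\varepsilon_0$ and $n\ge n_0$.*

*(a) $L_K(n,\varepsilon)\le C(\varepsilon+1/n)^{-\beta_K/2}$.*

*(b) If $K=3$, or if $K\ge4$ and $\varepsilon=0$, then $L_K(n,\varepsilon)\ge c(\varepsilon+1/n)^{-\beta_K/2}$.*

*(c) If $K\ge4$, then $L_K(n,\varepsilon)\ge c(\varepsilon+1/n)^{-(1-2/K)/2}$.*

Here $\beta_2=0$, $\beta_3\approx0.410$ and $\beta_4\approx0.590$. Since $D$ satisfies the triangle inequality, the maximum in $L(\pi)$ is attained with $|d-d'|=2$. The case $\varepsilon=0$ therefore gives the count $n^{(1+\beta_K)/2}$ stated in the introduction. Part (a) is proved in Section 4, and parts (b) and (c) in Section 5.

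### 3.3 Lyapunov functions

Call $F:\mathbb R^K\to[0,\infty)$ a *$p$-gauge* if it is invariant under adding multiples of $\mathbf 1$, positively homogeneous of degree $p$, and positive with a locally Lipschitz Hessian off $\mathbb R\mathbf 1$. For $k\ne l$, put
$$\mathcal L_{kl}F=\partial_k^2F+\partial_l^2F,\qquad \Gamma_{kl}F=(\partial_kF)^2+(\partial_lF)^2 .$$

**Lemma 3.** *(a) For each $K\ge2$ there is an $\alpha$-gauge $F$ with $\mathcal L_{kl}F=0$ and $\Gamma_{kl}F>0$ on $Q_{kl}\setminus\mathbb R\mathbf 1$, for all $k\ne l$.*

*(b) For $K=3$, this function satisfies*
$$\mathcal L_{kl}F\ge0,\qquad \mathcal L_{kl}F+\Gamma_{kl}F/F>0\qquad\text{off }\mathbb R\mathbf 1,\text{ for all }k\ne l. \tag{2}$$

*(c) For $K\ge3$, the gauge $|z|^{2/K}$ satisfies (2).*

The proof is in Appendix B. Part (b) holds for every pair of actions. This is what prevents a non-greedy policy from erasing a perturbation more efficiently than a greedy one.

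In a greedy run, the $K-1$ smallest coordinates of $s$ differ by at most one. Indeed, a unique leader remains a leader after it is pulled, and a tie for the lead means that all coordinates differ by at most one. Hence $s=x\,e_A+O(1)$ modulo $\mathbf 1$, with $x\ge0$. In a split round of two greedy runs, $Z$ is therefore within distance $C$ of $Q_{AA'}$. By homogeneity, the gauge of part (a) then satisfies
$$|\mathcal L_{AA'}F(Z)|\le C|Z|^{\alpha-3},\qquad \Gamma_{AA'}F(Z)\ge c|Z|^{2\alpha-2}\qquad\text{if }|Z|\ge C. \tag{3}$$

## 4 A Stable Approximate Bayes-optimal Policy

We first consider exact optimization with a fixed tie-breaking order.

**Proposition 4.** *Let $K\ge2$. Suppose two runs start from $d\,e_1$ and $d'e_1$, with $d,d'$ even and nonnegative, and always pull the leader of lowest index. Then the expected number of split rounds is at most $Cn^{1-\alpha/2}|d-d'|^\alpha$.*

The proof is in Appendix D. Random rounding converts this Hölder bound into a Lipschitz bound.

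> **Algorithm 1: Greedy play from a rounded prior**
>
> Input: $d$, an even integer $H\ge2$, and a seed $U$ uniform on $[0,1)$.
>
> 1. Set $\tilde d=H\lfloor d/H+U\rfloor$ and $\tilde s=\tilde d\,e_1$.
> 2. In each round, pull the lowest index $k$ maximizing $\tilde s_k$, and add the reward to $\tilde s_k$.

**Proposition 5.** *Algorithm 1 is $(CH^2/n)$-optimal and has sensitivity at most $C(H^2/n)^{-\beta_K/2}$.*

The proof is in Appendix E. If $\varepsilon n$ exceeds a large constant, choose $H\asymp\sqrt{\varepsilon n}$ so that Algorithm 1 is $\varepsilon$-optimal. Otherwise use the Bayes-optimal rule of Proposition 4, whose sensitivity is at most $Cn^{\beta_K/2}$. This proves Theorem 2(a).

## 5 Lower Bounds for All Policies

A policy with positive loss need not keep its idle arms tied. The next lemma limits how much it can exploit this freedom. Write $s_{(1)}\ge\dots\ge s_{(K)}$ for the ordered coordinates, and call $s$ *contested* if $s_{(1)}-s_{(2)}\le\frac12(s_{(1)}-s_{(K)})$. The *defect* in round $i$ is
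$$\delta^i=g^i+(1+|s^i|)\,\mathbb 1\{s^i\text{ is contested}\}.$$

**Lemma 6.** *For $K\ge3$ there is $\eta_0>0$ with the following property. Consider a run of an $\varepsilon$-optimal rule in any fixed environment. If $\tau\le n$ is a stopping time for the seed and the rows of the table, and $|s^i|\le\eta_0\sqrt n$ for $i<\tau$, then*
$$\mathbb E\sum_{i<\tau}\delta^i\le C(\varepsilon n+1)\sqrt n .$$

**Proposition 7.** *Let $K\ge3$, and let $F$ be a $p$-gauge with $0<p<1$. Consider the runs of an $\varepsilon$-optimal rule from $\rho_d$ and $\rho_0$. Suppose that in every split round with $|Z|\ge C$, almost surely,*
$$\mathcal L_{AA'}F(Z)\ge-C|Z|^{p-3},\qquad \mathcal L_{AA'}F(Z)+\frac{\Gamma_{AA'}F(Z)}{F(Z)}\ge c|Z|^{p-2}. \tag{4}$$
*There are $d_0,c_*>0$, depending only on $K$, $F$ and the constants in this hypothesis, such that*
$$D(d,0)\ge c_*\,n\,(d/\sqrt n)^p\qquad\text{whenever }\ d_0\le d\le c_*\sqrt n\ \text{ and }\ \varepsilon\le c_*d^2/n .$$

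The proofs are in Appendices F and G. Hypothesis (4) holds in three cases:

- For $K=3$ and any rule, it holds with $p=\alpha$, by Lemma 3(b), homogeneity and compactness.
- For $K\ge3$ and any rule, it holds with $p=2/K$, by Lemma 3(c) in the same way.
- For $K\ge3$ and $\varepsilon=0$, it holds with $p=\alpha$, by Lemma 1 and (3).

Let $d$ be the least even integer exceeding $\max(d_0,\sqrt{\varepsilon n/c_*})$. Then $d^2/n\asymp\varepsilon+1/n$, and $d\le c_*\sqrt n$ for small $\varepsilon$ and large $n$. Proposition 7 gives $L(\pi)\ge c(d/\sqrt n)^{p-1}$. This proves Theorem 2(b) and (c).

## 6 Discussion

We have bounded the stability that regularization can provide in a problem with a regular HJB limit. In this example, three conclusions follow.

- **Two arms are exceptional.** With two arms, exact optimality is compatible with bounded sensitivity. With three or more, every asymptotically optimal sequence of rules has unbounded sensitivity.
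- **The choice of regularizer cannot remove the blow-up.** With three arms, sensitivity at most a large number $L$, uniformly in $n$, costs a rescaled loss of order $L^{-2/\beta_3}$, where $2/\beta_3\approx4.88$.
- **One random draw suffices.** Algorithm 1 attains this trade-off and is deterministic after its first step.

The results concern rewards indexed by round, as when the same sequence of users meets either policy. They do not address the coupling in which rewards are indexed by the number of pulls of each arm. We have not closed the gap between $1-2/K$ and $\beta_K$ for $K\ge4$ and $\varepsilon>0$. By Proposition 7, an $\alpha$-gauge satisfying (2) would close it. Beta and normal priors also remain open.

## Appendices

### A Proof of Lemma 1

We use the exchange recursion of Berry (1972). Let $P_kh(s)$ be the posterior expectation of $h$ after one pull of arm $k$. Then $P_jP_k=P_kP_j$ and $P_j\mu_k=\mu_k$. Let $w^i$ be the optimal value from round $i$, and put $w^i_k=\mu_k+P_kw^{i+1}$ and $G^i_k=w^i-w^i_k$. We claim that
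$$\max_j\mu_j-\mu_k\le G^i_k\le\sum_j(\mu_j-\mu_k)_+ . \tag{A.1}$$
This is clear in the last round. In earlier rounds,
$$w^i_j=\mu_j+\mu_k+P_jP_kw^{i+2}+P_jG^{i+1}_k,\qquad\text{so}\qquad w^i_j-w^i_k=P_jG^{i+1}_k-P_kG^{i+1}_j .$$

Let $j$ be a leader. If $s_k=s_j$, then $w^i_k=w^i_j$ by symmetry. If $s_k<s_j$, then $j$ is still a leader after a pull of $k$, so $P_kG_j^{i+1}=0$ by induction. Thus all leaders are optimal, and $G^i_k=P_jG^{i+1}_k$ when $s_k<s_j$.

The lower bound in (A.1) follows from $P_j(\mu_j-\mu_k)=\mu_j-\mu_k$. For the upper bound, let $I=\{l:s_l>s_k\}$. Both before and after a pull of $j$, the right side of (A.1) equals $\sum_{l\in I}(\mu_l-\mu_k)$, and $P_j$ preserves this sum.

The loss equals $\mathbb E\sum_iG^i_{A^i}(s^i)$ by telescoping. Finally, $\max_j\mu_j-\mu_A\asymp\Delta(1-\gamma^{-g})\asymp\min(g,\sqrt n)/n$. ∎

### B Proof of Lemma 3

(a) For $K=2$, take $F=|z|$. For $K\ge3$, set $F=\Phi(a,b)$ on each $Q_{kl}$. Modulo $\mathbf 1$, the quadrants meet only on the rays through $\pm e_k$, where these values agree. Near a point with $a,b>0$, the function has a smooth extension.

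Near $e_k$, let $m$ be the mean of the coordinates other than $z_k$, and put
$$x(z)=z_k-m,\qquad b(z)^2=\frac{K-1}{K-2}\sum_{j\ne k}(z_j-m)^2,\qquad b(z)\ge0 .$$
On every $Q_{kl}$ we have $b(z)=b$ and $x(z)=a+b/(K-1)$. Hence $\Theta(x(z),b(z))$ extends $F$, where $\Theta(x,b)=\Phi(x-\frac b{K-1},b)$.

The function $\Theta$ is analytic near $(1,0)$. Also $\Theta_b(x,0)=0$, because $\Phi_b/\Phi_a=\tan(\alpha\pi/4)=1/(K-1)$ on $b=0$. Therefore
$$\Theta=\Theta_0(x,b^2)+b^3\Theta_1(x,b^2)$$
with $\Theta_0,\Theta_1$ analytic. Since $b(z)^2$ is a quadratic form, the extension has a Lipschitz Hessian. Near $-e_k$, use the symmetry $z\mapsto-z$.

Patch these positive local extensions, together with a positive constant away from the quadrants, by a partition of unity on the unit sphere of $\mathbb R^K/\mathbb R\mathbf 1$. Then extend homogeneously. The directions $e_k,e_l$ are tangent to $Q_{kl}$. So on $Q_{kl}$ we have $\mathcal L_{kl}F=\Phi_{aa}+\Phi_{bb}=0$ and $\Gamma_{kl}F=\alpha^2r^{2\alpha-2}$.

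(b) For $K=3$, the quadrants cover $\mathbb R^3$. By symmetry assume $z_1\ge z_2\ge z_3$, so that $a=z_1-z_2$ and $b=z_2-z_3$. Put $\chi=(2-\alpha)(\varphi-\pi/4)$. Differentiating (1) gives
$$(\partial_1^2F,\ \partial_2^2F,\ \partial_3^2F)=\alpha(1-\alpha)r^{\alpha-2}\,(\sin\chi,\ 2\cos\chi,\ -\sin\chi).$$
Since $|\chi|\le\pi/2-\alpha\pi/4=\arctan2$, any two entries have a nonnegative sum. The sum for $(1,2)$ vanishes only if $b=0$, and the sum for $(2,3)$ only if $a=0$. Thus, for $k<l$, $\mathcal L_{kl}F$ vanishes only on $Q_{kl}$, where $\Gamma_{kl}F>0$.

(c) Let $p=2/K$ and $F=|z|^p$. Let $u$ be the unit vector along the projection of $z$ onto $\mathbf 1^\perp$. Then
$$\mathcal L_{kl}F=p(2-p)|z|^{p-2}(1-u_k^2-u_l^2),\qquad \Gamma_{kl}F/F=p^2|z|^{p-2}(u_k^2+u_l^2).\qquad∎$$

### C One-step estimates

From now on $\nu$ is fixed. The *drift* of a quantity is its expected increment in one round, given the seed and the earlier rows of the table. When arm $k$ is pulled, the drift of $h(s)$ is
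$$\tfrac12\big[h(s+e_k)+h(s-e_k)-2h(s)\big]+\tfrac{\theta_k}2\big[h(s+e_k)-h(s-e_k)\big]. \tag{C.1}$$

For $H\ge1$, the function $h=(H^2+|s|^2)^{1/2}$ is convex and 1-Lipschitz, and $\partial_k^2h\ge c/H$ on $|s|\le H+1$. Its drift is therefore at least $(c/H)\mathbb 1\{|s|\le H\}-\Delta$. Also $\mathbb E|s^n-s^0|\le2\sqrt n$. For every policy and initial state, it follows that
$$\mathbb E\,\#\{i<n:|s^i|\le H\}\le CH\sqrt n . \tag{C.2}$$

In a split round with actions $k\ne l$, the increment of $Z$ is $X_ke_k-X_le_l$, with independent signs. If $h$ is a $q$-gauge and $|Z|\ge4$, Taylor's formula gives
$$\text{drift of }h(Z)=\tfrac12\mathcal L_{kl}h(Z)+O\big(|Z|^{q-3}+\Delta|Z|^{q-1}\big). \tag{C.3}$$
We apply this to powers of a gauge, using
$$\mathcal L_{kl}F^t=tF^{t-1}\mathcal L_{kl}F+t(t-1)F^{t-2}\Gamma_{kl}F. \tag{C.4}$$

### D Proof of Proposition 4

**Merging at small distances.** Modulo $\mathbf 1$, the state always has the form $x\,e_k-(e_1+\dots+e_{k-1})$, where $k$ is the arm pulled and $x\ge0$. Denote it by $(x,k)$, and call $x$ the height. A reward is added to the height, except that reward $-1$ sends $(0,k)$ to $(0,k+1)$, with $k$ taken modulo $K$. Two runs that reach the same pair in the same round agree from then on.

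Consider a split round with pairs $(x,k)$ and $(x',k')$. Then $x+x'\le Z_k-Z_{k'}\le2|Z|$. Let $j\in\{1,\dots,K-1\}$ be congruent to $k'-k$ modulo $K$. We may assume $j\equiv x-x'\pmod2$. For even $K$, this holds because $\sum_lZ_l$ is always even. For odd $K$, it can be arranged by exchanging the runs, which replaces $j$ by $K-j$.

Say that a run *bounces* if it receives $-1$ at positive height and $+1$ at height zero. Let both runs bounce for $x+x'$ rounds, after which both heights lie in $\{0,1\}$. Then let the second run keep bouncing while the first receives $-1$ until it reaches $(0,k')$. By parity, the second run is then also at $(0,k')$.

This takes at most $x+x'+K$ rounds, all of them split. Each prescribed pair of rewards has probability at least $1/16$. So for fixed $M$, a split round with $|Z|\le M$ is followed within $C_M$ rounds by merging or by the end of the horizon, with conditional probability at least $c_M$. On any path, at most $C_M+1$ split rounds are so followed. Hence
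$$\mathbb E\,\#\{\text{split rounds with }|Z|\le M\}\le (C_M+1)/c_M. \tag{D.1}$$

**Larger distances.** Take $F$ from Lemma 3(a). Consider a split round with $M\le|Z|\le\eta\sqrt n$, where $M$ is large and $\eta$ is small. By (3), (C.3) and (C.4):

- the drift of $F$ is at most $C(|Z|^{\alpha-3}+\Delta|Z|^{\alpha-1})$;
- the drift of $F^{1/2}$ is at most $-c|Z|^{\alpha/2-2}$;
- the drift of $F^{1+1/\alpha}$ is at least $c|Z|^{\alpha-1}$.

For a large constant $\Lambda$, and after increasing $M$, the function
$$V=F+F^{1/2}-\Lambda\Delta F^{1+1/\alpha}$$
has nonpositive drift in these rounds. Decrease $\eta$ so that, for large $n$, $V\ge F/2$ on $|Z|\le\eta\sqrt n+2$. We may assume that $n$ is large and $0<|d-d'|<\eta\sqrt n$, since the claim is otherwise trivial.

Let $\tau$ be the first time that $|Z|\ge\eta\sqrt n$, or $n$ if there is none. Where $|Z|<M$, the increments of $V$ are bounded. So (D.1) gives
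$$\mathbb EF(Z^\tau)\le2V(Z^0)+C\le C|d-d'|^\alpha .$$
It follows that $\mathbb E|Z^\tau|^2\le Cn^{1-\alpha/2}|d-d'|^\alpha$.

In each split round before $\tau$, the drift of $|Z|^2$ is at least $1/2$. The expected number of such rounds is thus at most $2\mathbb E|Z^\tau|^2$. The later rounds contribute at most $n\,\mathbb P(\tau<n)\le\eta^{-2}\mathbb E|Z^\tau|^2$. ∎

### E Proof of Proposition 5

The true state is $s=\tilde s+(d-\tilde d)e_1$, and $|d-\tilde d|\le H$. Hence $g\le H$, and $g=0$ whenever the height of $\tilde s$ is at least $H$. At smaller heights, $|\tilde s|\le H+K$. By (C.2), $\mathbb E\sum_ig^i\le CH^2\sqrt n$. Lemma 1 then bounds the loss by $CH^2/\sqrt n$.

For two priors, $|\tilde d-\tilde d'|$ is a multiple of $H$ with mean $|d-d'|$. Therefore $\mathbb E|\tilde d-\tilde d'|^\alpha\le H^{\alpha-1}|d-d'|$. Applying Proposition 4 conditionally on $U$ gives $D(d,d')\le Cn^{1-\alpha/2}H^{\alpha-1}|d-d'|$, which is the stated bound. ∎

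### F Proof of Lemma 6

Since $d\le\sqrt n$, every environment has prior probability at least $c$. For small $\eta_0$ we have $g^i\le\sqrt n$ before $\tau$. So Lemma 1 gives
$$\mathbb E\sum_{i<\tau}g^i\le C\varepsilon n^{3/2}. \tag{F.1}$$

Let $\psi(a,b)=a^3b^3/(a^3+b^3)$ for $a,b>0$, and $\psi=0$ otherwise. Near a point $(a,0)$ with $a>0$, it is $b_+^3$ times a smooth function. It is symmetric and homogeneous of degree three, so its Hessian is globally Lipschitz. Define
$$\Psi(s)=\sum_{j,l,m\text{ distinct}}\psi(s_j-s_m,\ s_l-s_m).$$
Then $\Psi\ge0$ and $\Psi(s^0)=0$. We claim that, before $\tau$, the drift of $\Psi$ is at most
$$-c|s|\,\mathbb 1\{s\text{ is contested}\}+C\,\mathbb 1\{|s|\le C\}+Cg. \tag{F.2}$$

First suppose a leader $k$ is pulled, with mean of either sign. A term with $j=k$ has arguments $a\ge b$, and it stays zero if $b\le0$. For $b>0$,
$$\psi_a=\frac{3a^2b^6}{(a^3+b^3)^2},\qquad \psi_{aa}=\frac{6ab^6(b^3-2a^3)}{(a^3+b^3)^3}.$$
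If $a\ge10$, then (C.1) bounds the drift of this term by $(-c+C\Delta a)b^6/a^5$. For small $\eta_0$, this is at most $-c'b^6/a^5$. Terms with $l=k$ are treated in the same way.

The only other terms that can change have $m=k$ or $a<10$. They change by $O(1)$, and only if $s_{(1)}-s_{(2)}<10$. In that case, either $|s|\le C$ or $s$ is contested. If $s$ is contested and $|s|$ is large, the triple formed by the leader, the second arm and the last arm contributes at most $-c|s|$. This absorbs the $O(1)$ terms and proves (F.2) for a leader.

Now suppose $k$ is not a leader. Exchange coordinate $k$ with that of a leader $j$, which moves $s$ by at most $2g$. By symmetry of $\Psi$, the drift equals expression (C.1) at the exchanged state, with direction $e_j$ and mean $\theta_k$. That expression is $C$-Lipschitz on $|s|\le\eta_0\sqrt n$, because $\nabla^2\Psi$ is Lipschitz and has norm at most $C|s|$. This proves (F.2) in general.

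Sum (F.2) up to $\tau$, and use (F.1) and (C.2). The remaining part of the defect is handled by
$$\mathbb 1\{s\text{ contested}\}\le|s|\,\mathbb 1\{s\text{ contested}\}+\mathbb 1\{|s|\le1\}.\qquad∎$$

### G Proof of Proposition 7

Here constants may also depend on $F$ and on the constants in (4). They do not depend on a small number $\eta\le\eta_0$, which is fixed in Step 3. Put
$$N=\lfloor\eta\sqrt n\rfloor,\qquad T=N^2,\qquad R=(d^2+|Z|^2)^{1/2},$$
and assume $d_0\le d\le N$. Let $\tau$ be the first time that $|s|+|s'|\ge N$, or $T$ if that comes first. Before $\tau$, we have $\Delta R\le2\eta$.

A subscript $t\le T$ on a process denotes its value at time $t\wedge\tau$. Define
$$J(t)=\mathbb ER_t^{1+p},\qquad S(t)=\sum_{i\le t}\mathbb ER_i^p,\qquad \Xi=d^{p-2}(\varepsilon n+1)\sqrt n .$$

Modulo $\mathbf 1$, the Hessian of $R^{1+p}$ is at least $cR^{p-1}$, and its gradient has norm at most $CR^p$. For small $\eta$, its drift in a split round before $\tau$ is thus at least $cR^{p-1}$. So $J$ is nondecreasing, and
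$$\mathbb E\sum_{i<t\wedge\tau}R_i^{p-1}\,\mathbb 1\{i\text{ is split}\}\le CJ(t). \tag{G.1}$$

**Step 1: the cost of ignoring a discrepancy.** Let $\kappa(u,v)=|u|^3+|v|^3-\frac14|u+v|^3$. If $uv\ge0$, it equals $\frac34|u+v|(u-v)^2$. In all cases, $\kappa\asymp(u-v)^2(|u|+|v|)$. Put
$$B=\sum_{j<l}\kappa(s_j-s_l,\ s'_j-s'_l),\qquad W=R^{p-2}B .$$
We have
$$B\asymp|Z|^2(|s|+|s'|). \tag{G.2}$$
The upper bound is immediate. For the lower bound, divide the indices at the largest gap between consecutive ordered coordinates of $Z$, and do the same for $s$. Any two nontrivial bipartitions separate a common pair $j,l$. For that pair, $|Z_j-Z_l|\ge c|Z|$ and $|s_j-s_l|\ge c|s|$. The same argument applies to $s'$.

Suppose both runs pull $k$, so that $R$ does not change. For $j\ne k$, let $u=s_k-s_j\ge-g$, $v=s'_k-s'_j\ge-g'$ and $\omega(x)=\kappa(u+x,v+x)$. Then
$$|\omega'|\le C(u-v)^2,\qquad \omega''(x)=6\big(|u+x|+|v+x|-|u+v+2x|\big).$$
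On $[-1,1]$, $\omega''$ vanishes if $u,v\ge1$. Otherwise it is at most $12(g+g'+1)$. In the latter case, one run has a positive gap or a tie for the lead, so $\delta+\delta'\ge1$. By (C.1), the drift of $W$ is at most
$$Cd^{p-2}(\delta+\delta')+C\Delta R^p .$$

Suppose instead that the round is split. The first and second derivatives of $B$ in $(s,s')$ are $O(R(|s|+R))$ and $O(|s|+R)$. Those of $W$ are therefore $O(R^{p-1}(|s|+R))$ and $O(R^{p-2}(|s|+R))$. Since $\Delta R\le2\eta$, the drift of $W$ is at most $CR^{p-2}(|s|+R)$.

The two pulled arms are distinct, so $s_{(1)}-s_{(2)}\le g+g'+2|Z|$. If $s$ is not contested, this gives $|s|\le C(g+g'+|Z|)$. If it is contested, then $|s|\le\delta$. In a split round, the drift of $W$ is thus at most
$$CR^{p-1}+Cd^{p-2}(\delta+\delta').$$

We also have $W_0\le Cd^{1+p}\le CJ(t)$. Summing the drifts with (G.1) and Lemma 6 gives
$$\mathbb EW_t\le C\big(J(t)+\Xi+\Delta S(t)\big). \tag{G.3}$$

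**Step 2: the discrepancy cannot be erased.** Let $a_0=\frac12\sqrt{F(Z^0)}$, $h=F-a_0\sqrt F$ and $f=\max(h,0)$. Then $f(Z^0)\ge cd^p$, and $f(Z)=0$ unless $|Z|\ge cd$. By homogeneity and (G.2),
$$R^p\le C(f+d^p),\qquad f\cdot(|s|+|s'|)\le CW. \tag{G.4}$$
Moreover, $f$ changes by at most $CR^{p-1}$ in one round.

We claim that in a split round the drift of $f$ is at least $-C\Delta R^{p-1}$. This is clear if $f=0$. If $f>0$, the drift of $f$ is at least that of $h$. Put $\sigma=a_0/\sqrt F\in(0,1)$. Dropping the subscripts $AA'$, (C.4) and (4) give
$$\mathcal Lh=\Big(1-\frac{3\sigma}4\Big)\mathcal LF+\frac\sigma4\Big(\mathcal LF+\frac{\Gamma F}F\Big)\ge-C|Z|^{p-3}+c\,a_0|Z|^{p/2-2}.$$
For large $d_0$, the positive term exceeds both the negative term and the error $O(|Z|^{p-3})$ from (C.3). This proves the claim.

By (G.1), $\mathbb Ef_t\ge cd^p-C\Delta J(t)$. With (G.4), this yields
$$\mathbb ER_t^p\le C\big(\mathbb Ef_t+\Delta J(t)\big). \tag{G.5}$$

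**Step 3: the state keeps diffusing.** Whichever arm is pulled before $\tau$, the drift of $|s|^2$ is at least $1-1/K-2\eta\ge1/2$, and its increment is $O(N)$. By the product rule and Step 2, the drift of $f|s|^2$ is at least
$$\tfrac12f-C(N^2\Delta+N)R^{p-1}\,\mathbb 1\{\text{split}\}.$$
Here $N^2\Delta\le N$. Also $f_t|s_t|^2\le CNW_t$ by (G.4). Hence
$$\mathbb E\sum_{i<t\wedge\tau}f_i\le CN\big(\mathbb EW_t+J(t)\big).$$

On $\{\tau<t\}$, we have $|s_t|+|s'_t|\ge N$, so $f_t\le CW_t/N$. The times $\tau\le i<t$ therefore add at most $CN\,\mathbb EW_t$ to this sum. Now use (G.5) for $i<t$, the bound $\mathbb ER_t^p\le J(t)$ for $i=t$, and then (G.3). We obtain
$$S(t)\le CN\big(\mathbb EW_t+J(t)\big)\le CN\big(J(t)+\Xi\big)+C\eta S(t).$$
Fix $\eta$ small enough to absorb the last term. Then
$$S(t)\le C_1N\big(J(t)+\Xi\big),\qquad 0\le t\le T. \tag{G.6}$$

**Step 4: conclusion.** Multiply (G.6) by $T-t$ and sum over $t$. The left side is at least $\frac12\sum_t(T-t)^2\,\mathbb ER_t^p$. On the right side, use
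$$C_1N(T-t)R^{1+p}\le\tfrac14(T-t)^2R^p+CN^{2+p}R^2 .$$
This inequality is immediate if $4C_1NR\le T-t$. Otherwise it follows from $T-t\le(4C_1NR)^{1-p}N^{2p}$.

Absorb the first term, use $R\ge d$, and divide by $T^3$. The result is
$$c\,d^p\le CN^{p-2}\max_{t\le T}\mathbb ER_t^2+C\,\Xi/N .$$
The last term is at most $Cd^p(\varepsilon n+1)/(\eta d^2)$. It is at most half the left side if $d_0$ is large and $c_*$ is small. Hence $\max_t\mathbb ER_t^2\ge c\,d^pN^{2-p}$.

Finally, $R^2$ changes only in split rounds, and its drift before $\tau$ is at most $C$. Thus
$$c\,d^pN^{2-p}\le2d^2+C\,\mathbb E\,\#\{\text{split rounds}\}.$$
For $d\le c_*\sqrt n$ with $c_*$ small, the term $2d^2$ can be absorbed. This gives the bound in every environment, and hence for $D(d,0)$. ∎
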